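# Minimax Limits of Moment Side Information for Kernel Estimation in Robust Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Awad, Ahmed, Wang and Atia transfer robust policies by estimating the target transition kernel under side-information constraints. Their guarantees scale with the total variation (TV) error of that estimate. We determine how far moment side information can reduce this error in the worst case over targets.

Suppose that $m$ independent moments of a distribution on $S$ states are known exactly, for features fixed before $n$ samples are drawn. Put $k=S-1-m\ge1$ and $\ell=\min\{k,\log(eS/k)\}$. When $n\gg k\ell$, the minimax TV risk is $(1+o(1))\sqrt{k/(2\pi n)}$, uniformly over all features. Each moment is then worth exactly as much as deleting one state.

The threshold $k\ell$ has the right order. For the best features, the risk has order $n^{-1/4}$ when $n\le\ell^2$, and order $\ell^{-1/2}$ when $\ell^2\le n\le k\ell$. For fixed $S$ and $n\to\infty$, the lower bound $\sqrt{k/(2\pi n)}$ extends to any fixed set of $m$ real-analytic statistics. We also deduce a lower bound on the radius of estimate-centered uncertainty sets.

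## 1 Introduction

A robust policy is only as useful as its uncertainty set is small. Awad, Ahmed, Wang and Atia [AAWA26] therefore center the set at an estimate of the target dynamics. Their Information-Based Estimator (IBE) maximizes the likelihood subject to side information, such as known feature moments. They bound the training and evaluation errors by multiples of the largest TV error among the estimated rows.

However, the benefit of moment information is left unquantified. The analysis in [AAWA26] shows that Moment IBE is consistent and that moments lower the Cramér–Rao bound. It does not say how large the saving is, whether another estimator saves more, or which features are best.

One might expect the features to matter a great deal. The indicator of a state reveals one probability, whereas a generic feature constrains all of them at once. In this work, we show that this difference disappears from the worst-case TV risk, including its leading constant, once the sample size passes an explicit threshold. Our contributions are as follows.

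1. We find the minimax risk for every fixed choice of features, with finite-sample error terms that are uniform over that choice. A linear estimator, truncated at zero, attains it. For fixed features, so does Moment IBE as $n\to\infty$.
2. We find the risk of the best and the worst features at every sample size, up to universal constants. The best features show a dimension-free regime followed by a plateau.
3. For a fixed state space, we extend the asymptotic lower bound to all real-analytic side information. We also obtain the exact limit for continuously differentiable side information of full rank.
4. We derive lower bounds on the uncertainty radius and on the non-robust training error taken uniformly over rewards.

## 2 Preliminaries and Problem Setup

**Robust transfer.** The source and target MDPs share a state space $\mathcal S$ of size $S$, an action space of size $A$, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. The source kernel $\mathsf P_{\rm s}$ is known. From each target row $\mathsf P^{s,a}_{\rm t}\in\Delta(\mathcal S)$ we observe $n$ i.i.d. next states, independently across rows.

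Write $\|p-q\|_{\rm TV}=\frac12\|p-q\|_1$. The set $\mathcal P(\widehat{\mathsf P},R)$ is the product of the TV balls of radius $R$ around the rows of an estimate $\widehat{\mathsf P}$. It contains the target exactly when $R\ge\delta_n$, where
$$\delta_n=\max_{s,a}\|\widehat{\mathsf P}^{s,a}-\mathsf P^{s,a}_{\rm t}\|_{\rm TV}.$$
Theorems 1 and 2 of [AAWA26] bound the training and evaluation errors by $2\delta_n/(1-\gamma)^2$ and $4\delta_n/(1-\gamma)^2$.

**Moment side information.** Fix one target row $p$ and features $\phi:\mathcal S\to\mathbb R^m$, and let $\mu(p)=\sum_xp(x)\phi(x)$. After removing redundant features, we assume that $1,\phi_1,\dots,\phi_m$ are linearly independent. The directions that the moments leave undetermined form the subspace
$$K=\Big\{f\in\mathbb R^{\mathcal S}:\ \sum_xf(x)=0,\ \sum_xf(x)\phi(x)=0\Big\},\qquad k=\dim K=S-1-m .$$
We assume $k\ge1$. Every $k$-dimensional subspace of zero-sum vectors arises from some $\phi$.

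**Problem setup.** For a map $\Phi$ from distributions to $\mathbb R^m$, define
$$\mathfrak R_n(\Phi)=\inf_{\widehat p}\ \sup_{p}\ \mathbb E_p\big\|\widehat p\big(X_1,\dots,X_n,\Phi(p)\big)-p\big\|_{\rm TV},$$
where $p$ ranges over the distributions on which $\Phi$ is defined. We write $\mathfrak R_n(\phi)$ when $\Phi=\mu$.

The constraint of [AAWA26] is $|\mu(p)-\mu(\mathsf P^{s,a}_{\rm s})|\le\beta$. Thus $\mathfrak R_n(\phi)$ is the minimax risk for $\beta=0$ and the least favorable source. Our lower bounds on it also hold for every $\beta>0$.

Throughout, $c$ and $C$ are positive universal constants, $|\cdot|$ is the Euclidean norm, and $\bar p$ is the empirical distribution. We set
$$\varepsilon_n=\sqrt{\frac{k}{2\pi n}},\qquad \ell=\min\Big\{k,\log\frac{eS}{k}\Big\},\qquad \eta_n=\Big(\frac{k\ell}{n}\Big)^{1/4}.$$

## 3 Main Approach

**The Cramér–Rao bound in total variation.** Let $p>0$, and let the columns of $U$ be a basis of $K$. The constrained Cramér–Rao matrix for one sample is [SN98]
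$$\Sigma(p,K)=U\big(U^\top\operatorname{diag}(p)^{-1}U\big)^{-1}U^\top .$$
Appendix B of [AAWA26] studies its trace. The quantity relevant to TV is instead
$$\Gamma(p,K)=\sum_x\sqrt{\Sigma_{xx}(p,K)},$$
because a centered Gaussian error with covariance $\Sigma/n$ has mean TV size $\Gamma/\sqrt{2\pi n}$.

Since $\sum_x\Sigma_{xx}/p(x)=k$, the Cauchy–Schwarz inequality gives $\Gamma\le\sqrt k$. Equality requires $\Sigma_{xx}=k\,p(x)^2$ for every $x$. This is the equation for the normalized $\ell_1$ Lewis weights of $K$. It has a solution for every subspace, possibly on the boundary of the simplex.

### 3.1 Lewis-Weighted Estimation

**Lemma 1 (Lewis [Lew78]).** *There are $w\in\Delta(\mathcal S)$ and $v:\mathcal S\to\mathbb R^k$ such that $|v(x)|=\sqrt k$ when $w(x)>0$, $v(x)=0$ otherwise, and*
$$\sum_xw(x)v(x)v(x)^\top=I,\qquad K=\{x\mapsto w(x)\langle\theta,v(x)\rangle:\ \theta\in\mathbb R^k\}.$$

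We call $w$ the *Lewis distribution* of the features. It supplies both the hardest source and the weights of our estimator. Define a projection onto $K$ by
$$(\Pi z)(x)=w(x)\Big\langle v(x),\sum_yz(y)v(y)\Big\rangle .$$
Choose any distribution $p_0$ with the known moments, and set
$$\widetilde p=p_0+\Pi(\bar p-p_0),\qquad \widehat p_{\rm L}=\widetilde p_+/\|\widetilde p_+\|_1. \tag{1}$$
The vector $\widetilde p$ has the correct moments but may have negative entries. The truncation makes it a distribution, and may change its moments.

## 4 Theoretical Analysis

Appendix A states the published results that we use. All proofs are in Appendix B.

### 4.1 The Exact Minimax Risk

**Theorem 2 (All features have the same value).** *For every $S$, $n$ and $\phi$ as in Section 2,*
$$(1-C\eta_n)\,\varepsilon_n\ \le\ \mathfrak R_n(\phi)\ \le\ \min\Big\{\varepsilon_n+\frac{Ck}{n},\ \frac12\sqrt{\frac kn}\Big\}.$$
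*The estimator (1) achieves the upper bound. The lower bound holds even over the targets $p$ that satisfy $\mu(p)=\mu(w)$ and $|p(x)-w(x)|\le\eta_nw(x)$ for all $x$.*

When $n\gg k\ell$, knowing $m$ moments therefore gives the same risk, up to a factor $1+o(1)$, as having $S-m$ states and no side information. The last sentence of the theorem also covers the distance and density constraints of [AAWA26]. With source $w$, the lower bound survives the addition of a TV radius $d\ge\eta_n/2$ and a density-ratio cap $B\ge1+\eta_n$.

**Proposition 3 (Optimality of Moment IBE).** *Fix $S$ and $\phi$. Let $q_n$ be any maximizer of the likelihood over $\{q\in\Delta(\mathcal S):\mu(q)=\mu(p)\}$. Then*
$$\lim_{n\to\infty}\ \sup_{p\in\Delta(\mathcal S)}\sqrt n\,\mathbb E_p\|q_n-p\|_{\rm TV}=\sqrt{k/(2\pi)}.$$

For exact moments, this sharpens the consistency result of [AAWA26, Proposition 4] to an optimal constant and removes its interior-point assumption. Unlike Theorem 2, it is not claimed to hold uniformly in $\phi$.

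### 4.2 Finite-Sample Limits of Feature Design

Below the threshold $k\ell$, the features can matter.

**Theorem 4 (Best and worst features).** *For all $n\ge1$ and $1\le k\le S-1$, with $\phi$ ranging over sets of $m=S-1-k$ independent features,*
$$\inf_\phi\mathfrak R_n(\phi)\asymp\begin{cases}n^{-1/4},&n\le\ell^2,\\ \ell^{-1/2},&\ell^2\le n\le k\ell,\\ \sqrt{k/n},&n\ge k\ell,\end{cases}\qquad\quad \sup_\phi\mathfrak R_n(\phi)\asymp\min\{1,\sqrt{k/n}\}.$$
*The implied constants are universal. One choice of $\phi$ attains the order of the infimum for all $n$.*

If $n/(k\ell)\to0$, the best features have risk $o(\varepsilon_n)$. Hence the order of the threshold in Theorem 2 cannot be improved.

The plateau produces a jump in sample complexity. An accuracy $\epsilon$ with $C/\sqrt\ell\le\epsilon\le c$ costs order $\epsilon^{-4}$ samples with the best features, however many directions remain unknown. An accuracy $\epsilon\le c/\sqrt\ell$ costs order $k/\epsilon^2$ samples with any features. The first range is nonempty only when the moments determine all but a small fraction of the $S-1$ directions.

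### 4.3 Nonlinear Side Information

Variances, entropies and divergences from the source are not linear in $p$. Their undetermined directions vary with $p$, so they could conceivably avoid the hardest configuration at every point. A topological argument rules this out.

**Theorem 5 (Nonlinear statistics).** *Fix $S$ and a map $\Phi$ with values in $\mathbb R^m$, and let $k=S-1-m\ge1$.*

*(a) If $\Phi$ is real-analytic on the open simplex, then*
$$\liminf_{n\to\infty}\sqrt n\,\mathfrak R_n(\Phi)\ge\sqrt{k/(2\pi)}.$$

*(b) If $\Phi$ is $C^1$ on a neighborhood of $\Delta(\mathcal S)$, and its derivative on zero-sum vectors has rank $m$ throughout $\Delta(\mathcal S)$, then $\sqrt n\,\mathfrak R_n(\Phi)\to\sqrt{k/(2\pi)}$.*

Part (a) has no rank condition. It covers any combination of moments, covariances, entropy, and KL, $\chi^2$ or squared Hellinger divergences from a positive source. It does not cover the exact value of a TV or Wasserstein distance, which is only piecewise linear.

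### 4.4 Uncertainty Radius and Training Error

Give each pair $(s,a)$ its own $m$ independent features, and let the source rows be their Lewis distributions. Let $\mathcal T$ be the set of target kernels that have the source's moments in every row. Write $V^\star_{\mathsf P,r}$ for the non-robust optimal value under kernel $\mathsf P$ and reward $r$.

**Corollary 6.** *Every kernel estimator $\widehat{\mathsf P}$ satisfies the following.*

*(a) If a nonrandom radius $R$ gives $\Pr(\mathsf P_{\rm t}\in\mathcal P(\widehat{\mathsf P},R))\ge\frac12$ for all $\mathsf P_{\rm t}\in\mathcal T$, then*
$$R\ge\big(1-C\eta_n-C/\sqrt{SA}\big)\,\varepsilon_n .$$

*(b) With $r$ ranging over rewards in $[0,1]$,*
$$\sup_{\mathsf P_{\rm t}\in\mathcal T}\mathbb E\,\sup_r\big\|V^\star_{\widehat{\mathsf P},r}-V^\star_{\mathsf P_{\rm t},r}\big\|_\infty\ge\frac\gamma4(1-C\eta_n)\,\varepsilon_n .$$

The supremum over rewards matches the training bound of [AAWA26], which holds for all rewards at once. It is essential here: for one known reward, rates that depend only logarithmically on $S$ are available [SLW+23].

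## 5 Related Work

**Discrete distribution estimation.** Without side information, the constant $\sqrt{(S-1)/(2\pi)}$ appears in Han, Jiao and Weissman [HJW15] and in Kamath, Orlitsky, Pichapati and Suresh [KOPS15]. These are the closest predecessors of Theorem 2. With moments, an upper bound of order $\sqrt{k/n}$ follows from minimum-distance estimation [Yat85, DL01]. To our knowledge, the lower bound for all features, the common constant and the threshold are new.

**Constrained estimation.** Constrained Cramér–Rao bounds [Mar93, SN98] and the efficiency of empirical likelihood [QL94] describe the asymptotics at a fixed distribution. Proposition 3 extends that classical argument to sequences approaching the boundary. The estimator (1) is a form of linear calibration [DS92], with weights chosen so that one bound holds for every target.

**Convex geometry and Bayesian bounds.** Lemma 1 is due to Lewis [Lew78]. Our lower bound uses the method of Ziv and Zakai [ZZ69] in its vector form [BSEV97]. Its prior combines a cosine-squared cutoff, as in Bickel [Bic81], with the $\log(S/k)$ scale from Gluskin's estimate for intersections of slabs [Glu88]. The best features come from a random nearly Euclidean subspace of $\ell_1$, as in [FLM77], analyzed through Sudakov's inequality.

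**Transfer RL.** Feng, Yin and Yang [FYY19] and Qu et al. [QSP+24] prove lower bounds for policy learning when the source and target are close in TV. We instead study moment information and the kernel error that sets the radius in [AAWA26].

## 6 Examples

**Power moments.** Let $\mathcal S=\{0,\dots,S-1\}$, and reveal the moments of orders $1,\dots,S-2$. Then $K$ is spanned by $(-1)^x\binom{S-1}{x}$, and the Lewis distribution is $\mathrm{Binomial}(S-1,\frac12)$. The targets sharing its moments are $w(x)(1+\theta(-1)^x)$ for $|\theta|\le1$. Estimating one of them amounts to estimating a coin, namely the parity of the next state.

**A few moments on many states.** The CartPole discretization in [AAWA26] has $240$ states. On a state space of this size, any four independent exact moments multiply the asymptotic minimax risk by $\sqrt{235/239}>0.99$. Larger gains at particular targets remain possible.

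## 7 Conclusion

For features fixed in advance and $n\gg k\ell$, each exact moment lowers the worst-case TV risk by as much as deleting one state. Below that threshold, Theorem 4 gives the order of the largest gain available from feature design. We leave open whether the constant in Theorem 5(a) persists for merely continuous side information.

## Appendix A: Definitions and Cited Results

Let $Q(t)=\Pr(Z>t)$ for a standard normal $Z$.

**(A1) Nonuniform Berry–Esseen bound [Nag65].** If $\xi_i$ are i.i.d. and centered, with variance $\sigma^2>0$ and $|\xi_i|\le b$, then for all real $t$,
$$\Big|\Pr\Big(\sum_{i\le n}\xi_i>t\sigma\sqrt n\Big)-Q(t)\Big|\le\frac{Cb}{\sigma\sqrt n\,(1+|t|)^3}.$$
Integration gives $\mathbb E|\frac1n\sum_i\xi_i|\le\sigma\sqrt{2/(\pi n)}+Cb/n$, which also holds when $\sigma=0$.

**(A2) Prékopa's theorem [Pré73].** Integrating a log-concave function over some of its variables gives a log-concave function.

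**(A3) Sudakov's inequality [LT91].** If $\theta_1,\dots,\theta_N\in\mathbb R^k$ are pairwise at distance at least $\epsilon$ and $g$ is standard Gaussian, then $\mathbb E\max_j\langle\theta_j,g\rangle\ge c\epsilon\sqrt{\log N}$.

**(A4) Minimum-distance selection [Yat85, DL01].** Given candidates $q_1,\dots,q_N$, there is an estimator whose TV risk at every $p$ is at most $3\min_j\|q_j-p\|_{\rm TV}+C\sqrt{\log(2N)/n}$.

**(A5) Local asymptotic minimax theorem [vdV98, Theorem 8.11].** We use the following special case. Let $\mathcal M$ be a $C^1$ submanifold of the open simplex, with tangent space $K$ at $p\in\mathcal M$. Every sequence of estimators satisfies
$$\liminf_n\sup_{q\in\mathcal M}\sqrt n\,\mathbb E_q\|\widehat p-q\|_{\rm TV}\ge\Gamma(p,K)/\sqrt{2\pi}.$$

**(A6) Principalization [Hir64, BM97].** Let $b_1,\dots,b_L$ be real-analytic functions, not all identically zero, on a connected real-analytic manifold. Let $\mathcal Z$ be their common zero set and $W$ a relatively compact open subset. There are a real-analytic manifold $W'$ and a proper analytic map $\tau:W'\to W$ with two properties:

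- The set $\tau^{-1}(W\setminus\mathcal Z)$ is dense in $W'$ and is mapped diffeomorphically onto $W\setminus\mathcal Z$.
- The functions $b_j\circ\tau$ locally generate a principal ideal.

Dividing by a local generator shows that the projective map $[b_1:\dots:b_L]\circ\tau$ extends continuously to $W'$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

We recall Lewis's argument. Let $a_x\in\mathbb R^k$ be the rows of a basis matrix of $K$. The function $B\mapsto\sum_x|Ba_x|$ is a norm on $k\times k$ matrices, so it has a minimizer on $\{\det B=1\}$. Change the basis so that this minimizer is $I$.

Differentiating along $e^{tE}$ for traceless $E$ shows that $\sum_{a_x\ne0}a_xa_x^\top/|a_x|$ is a multiple of $I$. Rescale so that $\sum_x|a_x|=1$. Taking traces shows that the multiple is $1/k$. Now set $w(x)=|a_x|$, and $v(x)=\sqrt k\,a_x/|a_x|$ when $a_x\neq0$. ∎

### B.2 Proof of Theorem 2: Upper Bound

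Truncation cannot increase the error. Indeed, if $\widetilde p$ sums to one, then $\|\widetilde p_+\|_1\ge1$, so
$$\Big\|\frac{\widetilde p_+}{\|\widetilde p_+\|_1}-p\Big\|_{\rm TV}\le\sum_x(\widetilde p_+(x)-p(x))_+=\tfrac12\|\widetilde p-p\|_1. \tag{2}$$

Since $p-p_0\in K$, we have $\widetilde p-p=\Pi(\bar p-p)$. The $x$-th coordinate of this vector is $w(x)$ times the average of the $n$ centered variables
$$\langle v(x),v(X_i)\rangle-\mathbb E\langle v(x),v(X_i)\rangle .$$
These are bounded by $2k$. By Lemma 1, their variances satisfy
$$\sum_xw(x)\sigma_x^2\le\mathbb E\sum_xw(x)\langle v(x),v(X_1)\rangle^2=\mathbb E|v(X_1)|^2\le k .$$
By (A1) and Jensen's inequality, every $p\in\Delta(\mathcal S)$ satisfies
$$\mathbb E\,\tfrac12\|\Pi(\bar p-p)\|_1\le\varepsilon_n+\frac{Ck}n,\qquad \mathbb E\Big(\tfrac12\|\Pi(\bar p-p)\|_1\Big)^2\le\frac k{4n}. \tag{3}$$
Together with (2), this proves both upper bounds. ∎

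### B.3 Proof of Theorem 2: Lower Bound

Let $0<\eta\le\eta_0$, where $\eta_0\le1/3$ is a sufficiently small universal constant. Define
$$\Theta=\{\theta\in\mathbb R^k:\max_x|\langle\theta,v(x)\rangle|\le\eta\},\qquad p_\theta(x)=w(x)(1+\langle\theta,v(x)\rangle).$$
For $\theta\in\Theta$, the vector $p_\theta$ is a distribution with the same moments as $w$. We need a prior on $\Theta$ that changes little under small shifts, and a sharp bound for testing two nearby points.

**Lemma 7 (A smooth prior).** *There is a $C^1$ probability density $\lambda$ supported in $\Theta$ with $\int|\nabla\lambda|^2/\lambda\le Ck^2\ell/\eta^2$.*

*Proof.* Consider any vectors $v_1,\dots,v_N$ of length $\sqrt k$ that span $\mathbb R^k$. Put $\Lambda=\log(eN/k)\ge1$ and $\sigma^2=\eta^2/(8k\Lambda)$. Define
$$\chi(z)=\cos\big(\pi(|z|/\eta-\tfrac12)_+\big)\mathbf 1\{|z|\le\eta\},\qquad \lambda(\theta)\propto e^{-|\theta|^2/(2\sigma^2)}\prod_{j\le N}\chi(z_j)^2,$$
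where $z_j=\langle\theta,v_j\rangle$. This density has compact support and a Lipschitz gradient, so its Laplacian integrates to zero. Where $\lambda>0$, we have $|\nabla\lambda|^2/\lambda=\nabla^2\lambda-\lambda\nabla^2\log\lambda$ almost everywhere, with $\nabla^2$ the Laplacian. Therefore
$$\int\frac{|\nabla\lambda|^2}{\lambda}=\frac k{\sigma^2}+\frac{2\pi^2k}{\eta^2}\sum_j\mathbb E_\lambda\frac{\mathbf 1\{|z_j|>\eta/2\}}{\chi(z_j)^2}. \tag{4}$$

The density of $z_j$ is proportional to $\chi^2gH$. Here $g$ is the $N(0,k\sigma^2)$ density, and $H$ is the Gaussian integral of the other cutoff factors over $v_j^\perp$. The function $H$ is even, and it is log-concave by (A2). Hence it is nonincreasing in $|z|$.

It follows that the $j$-th expectation in (4) is at most
$$\frac{\int_{|z|>\eta/2}gH}{\int_{|z|\le\eta/2}gH}\le\frac{2Q(\sqrt{2\Lambda})}{1-2Q(\sqrt{2\Lambda})}\le\frac{e^{-\Lambda}}{1-e^{-1}}\le\frac kN .$$
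So (4) is at most $28k^2\Lambda/\eta^2$.

We apply this construction in one of two ways. Using the nonzero vectors $v(x)$ gives $\Lambda\le\log(eS/k)$. Alternatively, take a $\frac12$-net of the unit sphere with at most $5^k$ points, scale it by $\sqrt k$, and replace $\eta$ by $\eta/2$. Then $\Lambda\le3k$, and the support lies in $\{\sqrt k|\theta|\le\eta\}\subseteq\Theta$. The better of the two choices proves the lemma. ∎

**Lemma 8 (Two-point testing).** *Let $|u|=1$ and $r>0$. If $\theta$ and $\theta'=\theta+2ru$ lie in $\Theta$, then*
$$1-\|p_\theta^{\otimes n}-p_{\theta'}^{\otimes n}\|_{\rm TV}\ge2Q\big((1+C\eta)r\sqrt n\big)-\frac{C\sqrt{k/n}}{(1+r\sqrt n)^3}.$$

*Proof.* On the support of $w$, let
$$z=\frac{p_{\theta'}}{p_\theta}-1=\frac{2r\langle u,v\rangle}{1+\langle\theta,v\rangle}.$$
Then $|z|\le3\min\{\eta,r\sqrt k\}$ and $\mathbb E_\theta z=0$. Lemma 1 gives $\mathbb E_\theta z^2=4r^2(1+O(\eta))$. It also gives $r\le\eta$, since $4r^2=\mathbb E_w\langle\theta'-\theta,v\rangle^2\le4\eta^2$.

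We use the expansions
$$\log(1+z)=z-\tfrac{z^2}2(1+O(\eta)),\qquad(1+z)\log(1+z)=z+\tfrac{z^2}2(1+O(\eta)).$$
They show that $\log(1+z)$ has mean $-2r^2(1+O(\eta))$ under $p_\theta$ and mean $2r^2(1+O(\eta))$ under $p_{\theta'}$. Under both, its variance is $4r^2(1+O(\eta))$ and its absolute value is at most $Cr\sqrt k$.

Let $L=\sum_i\log(1+z(X_i))$. The left side of the lemma equals $\Pr_\theta(L>0)+\Pr_{\theta'}(L\le0)$. In each term, zero lies $r\sqrt n(1+O(\eta))$ standard deviations from the mean of $L$. Applying (A1) to both terms completes the proof. ∎

**The Bayes risk.** Draw $\theta$ from $\lambda$, and let $\widehat p$ be any estimator, possibly randomized. For a state $x$ with $w(x)>0$, put
$$u=\frac{v(x)}{\sqrt k},\qquad t_x=\langle\theta,u\rangle,\qquad \widehat t_x=\frac{\widehat p(x)/w(x)-1}{\sqrt k},\qquad J_x=\int\frac{(\partial_u\lambda)^2}{\lambda}.$$
Then
$$\|\widehat p-p_\theta\|_{\rm TV}\ge\frac{\sqrt k}2\sum_xw(x)|\widehat t_x-t_x|. \tag{5}$$
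Lemmas 1 and 7 give
$$\sum_xw(x)J_x=\frac1k\int\frac{|\nabla\lambda|^2}\lambda\le\frac{Ck\ell}{\eta^2}. \tag{6}$$

For $r>0$, split the error event by sign and shift the integration variable in the second part:
$$\begin{aligned}\Pr(|\widehat t_x-t_x|\ge r)&=\int\Big[\lambda(\theta)\Pr\nolimits_\theta\big(\widehat t_x\ge\langle\theta,u\rangle+r\big)+\lambda(\theta+2ru)\Pr\nolimits_{\theta+2ru}\big(\widehat t_x\le\langle\theta,u\rangle+r\big)\Big]d\theta\\&\ge\int\min\{\lambda(\theta),\lambda(\theta+2ru)\}\big(1-\|p_\theta^{\otimes n}-p_{\theta+2ru}^{\otimes n}\|_{\rm TV}\big)\,d\theta .\end{aligned}$$
The integral of the minimum is at most $1$, and at least $1-r\int|\partial_u\lambda|\ge1-r\sqrt{J_x}$. Lemma 8 now yields
$$\Pr(|\widehat t_x-t_x|\ge r)\ge2Q\big((1+C\eta)r\sqrt n\big)-2r\sqrt{J_x}\,Q(r\sqrt n)-\frac{C\sqrt{k/n}}{(1+r\sqrt n)^3}.$$

Integrate over $r$, using $\int_0^\infty2Q(t)\,dt=\sqrt{2/\pi}$ and $\int_0^\infty2tQ(t)\,dt=\frac12$. This gives
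$$\mathbb E|\widehat t_x-t_x|\ge(1-C\eta)\sqrt{\frac2{\pi n}}-\frac{\sqrt{J_x}}{2n}-\frac{C\sqrt k}{n}.$$
By (5), (6) and Jensen's inequality,
$$\mathbb E\|\widehat p-p_\theta\|_{\rm TV}\ge\Big(1-C\eta-\frac C\eta\sqrt{\frac{k\ell}n}\Big)\varepsilon_n . \tag{7}$$
If $\eta_n\le\eta_0$, take $\eta=\eta_n$. Otherwise the lower bound in the theorem is nonpositive for $C\ge1/\eta_0$. ∎

### B.4 Proof of Proposition 3

Theorem 2 gives the lower bound. For the upper bound, by compactness it suffices to treat a sequence of targets $p_n\to p$. Let $\mathcal I$ be the support of $p$, and put
$$Z_n=\sqrt n(q_n-p_n)\in K,\qquad G_n=\sqrt n(\bar p-p_n).$$

Since $p_n$ is feasible, $\mathrm{KL}(\bar p\|q_n)\le\mathrm{KL}(\bar p\|p_n)\le\chi^2(\bar p\|p_n)$. The last quantity has mean at most $S/n$. Hence $h_n=|\sqrt{q_n}-\sqrt{p_n}|$ satisfies $\mathbb E\,nh_n^2\le4S$. We also have
$$\|Z_n\|_1\le2\sqrt n\,h_n,\qquad|Z_n(x)|\le\sqrt n\,h_n\big(2\sqrt{p_n(x)}+h_n\big).$$
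Thus $Z_n$ is bounded in $L^2$, and $Z_n(x)\to0$ in probability for $x\notin\mathcal I$.

Pass to a subsequence along which $(G_n,Z_n)$ converges in law to $(G,Z)$. Then $G\sim N(0,\operatorname{diag}(p)-pp^\top)$. Moreover, $Z$ lies in $K_{\mathcal I}$, the space of vectors in $K$ supported on $\mathcal I$.

With probability tending to one, $q_n>0$ on $\mathcal I$. In that case $q_n+tf$ is feasible for every $f\in K_{\mathcal I}$ and small $|t|$. Stationarity and $\sum_xf(x)=0$ give
$$\sum_{x\in\mathcal I}f(x)\,\frac{G_n(x)-Z_n(x)}{q_n(x)}=0 .$$
In the limit, $Z$ is therefore the orthogonal projection of $G$ onto $K_{\mathcal I}$ for the inner product $\sum_{\mathcal I}fg/p$.

Let $e_1,\dots,e_j$ be an orthonormal basis of $K_{\mathcal I}$, so that $j\le k$. Each $e_i$ sums to zero, so the coefficients of $Z$ are independent standard normals. By Cauchy–Schwarz,
$$\mathbb E\|Z\|_1=\sqrt{\frac2\pi}\sum_{x\in\mathcal I}\Big(\sum_ie_i(x)^2\Big)^{1/2}\le\sqrt{\frac{2j}\pi}.$$
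The $L^2$ bound gives convergence of the means. Dividing by two proves the claim. ∎

### B.5 Proof of Theorem 4

**Lower bound for all features.** The minimax risk is nonincreasing in $n$. Apply Theorem 2 with $\max\{n,\lceil Ck\ell\rceil\}$ samples, for a large enough $C$. This gives
$$\mathfrak R_n(\phi)\ge c\min\{\sqrt{k/n},\ \ell^{-1/2}\}, \tag{8}$$
which covers $n\ge\ell^2$.

If $n\le\ell^2$, append features until the undetermined dimension is $k'=\lceil\sqrt n\rceil\le k$. This cannot increase the risk. The new value of $\ell$ is at most $k'$, so (8) gives $\mathfrak R_n(\phi)\ge cn^{-1/4}$.

**The worst features.** Theorem 2 gives the upper bound. For the lower bound, let $\phi$ consist of the indicators of $m$ states, and consider targets supported on the other $k+1$ states. This is the problem with $k+1$ states and no features. For that problem $\ell\le\log(2e)$, so (8) proves the claim.

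**The best features.** In view of Theorem 2, it remains to construct one $\phi$ with
$$\mathfrak R_n(\phi)\le C\big(n^{-1/4}+(\log(eS/k))^{-1/2}\big)\quad\text{for all }n. \tag{9}$$
This is trivial when $S/k$ is bounded. We may therefore assume that $M=\lfloor S/2\rfloor$ and $N=\lfloor\sqrt{M/k}/40\rfloor$ satisfy $N\ge2$ and $\log N\ge c\log(eS/k)$.

*Step 1: the subspace.* Draw independent standard Gaussian vectors $g_1,\dots,g_M\in\mathbb R^k$. The class $\{\langle\theta,\cdot\rangle:|\theta|\le1\}$ has expected Rademacher complexity at most $\sqrt{k/M}$. By $\max(a,b)=(a+b+|a-b|)/2$ and the contraction principle [LT91], Rademacher complexity is subadditive under pointwise maxima. Symmetrizing each sign of the deviation gives
$$\mathbb E\sup_{|\theta_1|,\dots,|\theta_N|\le1}\Big|\frac1M\sum_i\max_j\langle\theta_j,g_i\rangle-\mathbb E\max_j\langle\theta_j,g\rangle\Big|\le4N\sqrt{\frac kM}\le0.1 . \tag{10}$$
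Fix a realization for which the supremum is at most $0.1$.

Label $2M$ states by $\pm1,\dots,\pm M$. Define $f_\theta(\pm i)=\pm\langle\theta,g_i\rangle/(2M)$, and set $f_\theta=0$ at any remaining state. Applying (10) to a pair of opposite vectors gives
$$0.69|\theta|\le\|f_\theta\|_1\le0.9|\theta|. \tag{11}$$
So $K=\{f_\theta:\theta\in\mathbb R^k\}$ is a $k$-dimensional space of zero-sum vectors. Choose $\phi$ with this $K$.

*Step 2: small nets for all values of the moments.* Given the moments, fix a distribution $p_0$ that has them. The possible targets are $p_0+f_\theta$, where $\theta$ ranges over $T=\{\theta:p_0+f_\theta\ge0\}$. By (11), $|\theta|\le3$ on $T$.

Take any $N'\le N$ points $\theta_j\in T$. Nonnegativity gives $p_0(\mp i)\ge\max_j\langle\pm\theta_j,g_i\rangle/(2M)$. Sum over the states and apply (10), scaled by $3$, to obtain
$$\mathbb E\max_j\langle\theta_j,g\rangle\le1.3 .$$
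If the points are $\epsilon$-separated, (A3) then gives $\log N'\le C_1/\epsilon^2$ for a universal $C_1$.

Suppose $\epsilon^2>C_1/\log N$. Then $T$ has no $\epsilon$-separated subset of size $N$. A maximal $\epsilon$-separated subset therefore has fewer than $N$ points, and hence at most $e^{C_1/\epsilon^2}$. By (11), it yields an $\epsilon$-net in TV of the possible targets.

*Step 3: selection.* The net depends only on the known moments. By (A4), selecting from it has risk at most $C(\epsilon+n^{-1/2}+\epsilon^{-1}n^{-1/2})$. Taking $\epsilon=n^{-1/4}+\sqrt{C_1/\log N}$ proves (9). ∎

### B.6 Proof of Theorem 5

Let $H_0$ be the space of zero-sum vectors. All derivatives below are restricted to $H_0$.

**Lower bounds.** Let $m'\le m$ be the largest rank of $d\Phi$ on the open simplex, and put $k'=S-1-m'\ge k$. At a point $p$ of rank $m'$, the level set of $\Phi$ is locally a $C^1$ manifold with tangent space $K(p)=\ker d\Phi_p$. By (A5), it suffices to find such points with $\Gamma(p,K(p))$ arbitrarily close to $\sqrt{k'}$.

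*Step 1: a continuous choice of hard distributions.* Fix $a\in(0,1)$, and let $\Delta_a=\{q\in\Delta(\mathcal S):\min_xq(x)\ge a/S\}$. Let $\mathcal G$ be the Grassmannian of $k'$-dimensional subspaces of $H_0$. The function $\Gamma(q,K)$ is jointly continuous in $q>0$ and $K\in\mathcal G$. It is concave in $q$, because
$$\Sigma_{xx}(q,K)=\min\Big\{\sum_yq(y)z(y)^2:\ z-\mathbf 1_{\{x\}}\perp K\Big\}$$
is a minimum of linear functions of $q$. Hence $\Gamma(q,K)-a|q|^2$ has a unique maximizer $w_a(K)$ on $\Delta_a$, and $w_a$ is continuous on $\mathcal G$.

Let $(w,v)$ be given by Lemma 1 for $K$, and put $q=(1-a)w+a/S$. Use the basis matrix $U$ with rows $w(x)v(x)^\top$. Then $U^\top\operatorname{diag}(q)^{-1}U\preceq I/(1-a)$, so $\Sigma_{xx}(q,K)\ge(1-a)k'w(x)^2$. Therefore
$$\Gamma(w_a(K),K)\ge\sqrt{(1-a)k'}-a\quad\text{for every }K\in\mathcal G. \tag{12}$$

*Step 2: extending the tangent spaces.* Let $W=\{q\in\Delta(\mathcal S):\min_xq(x)>a/(2S)\}$. In case (b), $K(p)$ is already continuous. We then put $W'=W$, $\tau=\mathrm{id}$ and $\mathcal Z=\emptyset$, and we do the same if $m'=0$.

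In case (a), choose $m'$ components of $\Phi$ whose derivatives are independent at some point. Apply (A6) to the maximal minors of their Jacobian. Off the common zero set $\mathcal Z$, which is nowhere dense, $d\Phi$ has rank $m'$ and these minors are the Plücker coordinates of $K(p)^\perp$ in $H_0$.

In both cases, $K\circ\tau$ extends to a continuous map $\widetilde K:W'\to\mathcal G$.

*Step 3: a fixed point.* Choose $p_1\in\Delta_a\setminus\mathcal Z$. For $t\in[0,1]$, define $F_t:W'\to H_0$ by
$$F_t(y)=\tau(y)-t\,w_a(\widetilde K(y))-(1-t)p_1 .$$
Since $\Delta_a$ is convex, all zeros of these maps lie in the compact set $\tau^{-1}(\Delta_a)$. The manifold $W'$ has no boundary and has the dimension of $H_0$. So the mod 2 degree of $F_t$ over $0$ is defined and does not depend on $t$.

The map $F_0$ has exactly one zero, and that zero is nondegenerate. Hence the degree is one, and $F_1$ has a zero $y$.

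Approximate $y$ by points $y_j\notin\tau^{-1}(\mathcal Z)$, and put $q_j=\tau(y_j)$. Then
$$\Gamma(q_j,K(q_j))\to\Gamma\big(w_a(\widetilde K(y)),\widetilde K(y)\big).$$
Apply (12) and let $a\downarrow0$. This proves the lower bounds in (a) and (b).

**Upper bound in (b).** Let $p'$ be the empirical distribution of the first $\lceil\sqrt n\rceil$ samples, and let $\bar p$ now denote that of the rest. Put $D=d\Phi_{p'}$, and let $D^+:\mathbb R^m\to H_0$ be its pseudoinverse. Let $\Pi$ be the projection of Section 3.1 for the subspace $\ker D$.

The norm of $D^+$ is uniformly bounded, by compactness and the rank assumption. Lemma 1 gives $\|\Pi z\|_1\le\sqrt k\|z\|_1$. Define
$$\widetilde p=\bar p+(I-\Pi)D^+\big(\Phi(p)-\Phi(\bar p)\big).$$
This vector sums to one.

Write $\Phi(p)-\Phi(\bar p)=D(p-\bar p)+e$. Then $|e|\le\omega(|p'-p|+|\bar p-p|)\,|\bar p-p|$, where $\omega$ is the bounded modulus of continuity of $d\Phi$ on the simplex. By Cauchy–Schwarz, $\sup_p\mathbb E|e|=o(n^{-1/2})$.

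For $z\in H_0$ we have $D^+Dz-z\in\ker D$. It follows that
$$\widetilde p-p=\Pi(\bar p-p)+(I-\Pi)D^+e .$$
Condition on $p'$, apply (3), and truncate as in (2). The risk is at most $(1+o(1))\varepsilon_n$, uniformly in $p$. ∎

### B.7 Proof of Corollary 6

We may assume $\eta_n\le\eta_0$. Draw the rows independently from the priors of Appendix B.3, with $\eta=\eta_n$.

**(a)** Given the data, the rows remain independent. Let $c_{s,a}$ be the largest posterior mass of a closed TV ball of radius $R$ for row $(s,a)$. It depends only on that row's data. The coverage assumption therefore implies $\prod_{s,a}\mathbb Ec_{s,a}\ge\frac12$.

Put $\alpha=1/(SA)$. Some row has $\mathbb Ec_{s,a}\ge2^{-\alpha}\ge1-\alpha$. For that row, the center $q$ of a best ball satisfies $\Pr(\|q-p\|_{\rm TV}>R)\le\alpha$.

Let $b=\sqrt{k/(\alpha n)}$ and $Y=\|\widehat p_{\rm L}-p\|_{\rm TV}$. Consider the estimator that outputs $q$ if $\|q-\widehat p_{\rm L}\|_{\rm TV}\le R+b$, and $\widehat p_{\rm L}$ otherwise. Its error is always at most $R+b+Y$. It is at most $R$ on the event $\{\|q-p\|_{\rm TV}\le R,\ Y\le b\}$.

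By (2) and (3), $\mathbb EY^2\le k/(4n)$, so this event fails with probability at most $2\alpha$. The Bayes risk is thus at most
$$R+2\alpha b+\sqrt{2\alpha\,\mathbb EY^2}\le R+3\sqrt{\alpha k/n}.$$
Comparison with (7) proves (a).

**(b)** Choose a pair $(s,a)$ that attains $\delta_n$. Let $V$ be the indicator of $\{x:\widehat{\mathsf P}^{s,a}(x)>\mathsf P_{\rm t}^{s,a}(x)\}$, and define
$$r_0(s',a')=V(s')-\gamma\sum_x\mathsf P^{s',a'}_{\rm t}(x)V(x)\in[-\gamma,1].$$
Then $V^\star_{\mathsf P_{\rm t},r_0}=V$.

The Bellman optimality operator $\widehat T$ of $(\widehat{\mathsf P},r_0)$ satisfies $(\widehat TV-V)(s)\ge\gamma\delta_n$. Since $\widehat T$ is a $\gamma$-contraction,
$$\|V^\star_{\widehat{\mathsf P},r_0}-V\|_\infty\ge\frac{\|\widehat TV-V\|_\infty}{1+\gamma}\ge\frac{\gamma\delta_n}2 .$$
The reward $r=(r_0+\gamma)/2$ lies in $[0,1]$ and halves this difference. Finally, (7) applied to any one row gives $\mathbb E\delta_n\ge(1-C\eta_n)\varepsilon_n$. ∎
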